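# Differentially Private Sketches for Jaccard Similarity Estimation on Adaptively Chosen Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies locally private sketches for the Jaccard similarity of sets of size $\tau$. If the shared hash functions are drawn after the sets are fixed, error about $\tau^{-1/2}$ is achievable. We prove that if the sets may depend on the hash functions, or if users share no randomness, then every private sketch over a large universe has error $\Omega(\tau^{-1/3})$, whatever its length and its estimator. The bound holds even for confidence intervals that are allowed to become wide under attack, and for these we give a sketch that matches it up to a logarithmic factor. For estimates that must be accurate on all pairs, we show that the exponent $1/4$ is achievable and is optimal among linear sketches.

## 1 Introduction

A similarity search service without a trusted curator asks each user to publish a noisy sketch of their item set. Aumüller, Bourgeat and Schmurr [5] built such sketches from MinHash and studied how much utility survives. Their analysis, like those in [11, 15, 16], fixes the sets first and draws the shared hash functions afterwards. In this order, the optimal error for sets of size $\tau$ and a constant privacy budget is $\tau^{-1/2}$, up to logarithmic factors [10, 12].

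A deployed system runs in the opposite order. Its hash functions are published once, and sets are formed later, possibly by people who want to hide or fake a similarity. Without privacy, a longer sketch solves this problem. We show that with privacy, no sketch of any length recovers the original accuracy.

We consider two guarantees for sets that depend on the hash functions. A *certified* scheme outputs a confidence interval that is valid for all sets, and is short for sets chosen independently of the hash functions. A *robust* scheme outputs an accurate estimate for all sets. The table shows the results for a sufficiently large polynomial universe, $\tau^{-1/4}\le\varepsilon\le1$ and $\delta=\tau^{-2}$, omitting logarithmic factors.

| Guarantee | Upper bound | Lower bound |
|---|---|---|
| Sets fixed first (known) | $(\varepsilon^2\tau)^{-1/2}$ | $\tau^{-1/2}$ |
| Certified, all sketches | $(\varepsilon^4\tau)^{-1/3}$ (Thm. 1) | $(\varepsilon^4\tau)^{-1/3}$ (Thm. 2) |
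| Robust, linear sketches | $(\varepsilon^4\tau)^{-1/4}$ (Thm. 3) | $(\varepsilon^4\tau)^{-1/4}$ (Thm. 4) |
| Robust, all sketches | $(\varepsilon^4\tau)^{-1/4}$ (Thm. 3) | $(\varepsilon^4\tau)^{-1/3}$ (Thm. 2) |

Theorem 2 is the main result. It implies that two users who publish private sketches without shared randomness incur error $\Omega(\tau^{2/3})$ on the size of their intersection, compared with about $\sqrt\tau$ when they share randomness. The gap in the last row remains open.

## 2 Local Differential Privacy with a Public Seed

A *scheme* consists of a random public seed $r$, a randomized sketching algorithm $\mathcal A_r$, and an estimator that sees $r$ and two sketches. Each user runs $\mathcal A_r$ with their own private coins.

**Definition 1.** A scheme is $(\varepsilon,\delta)$-LDP if, for all neighboring inputs $x,x'$ and all events $\mathcal E$,
$$\Pr[(r,\mathcal A_r(x))\in\mathcal E]\le e^\varepsilon\Pr[(r,\mathcal A_r(x'))\in\mathcal E]+\delta .$$

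As in [5], this lets $\delta$ absorb unlucky seeds. Our lower bounds need only this requirement. Our algorithms are private for every seed.

Write $\bar\varepsilon=e^\varepsilon-1$. For distributions $P_0,P_1$ with densities $p_0,p_1$, put
$$d(P_0,P_1)=\int (p_1-e^\varepsilon p_0)_+ +(p_0-e^\varepsilon p_1)_+ .$$
This quantity is jointly convex. Definition 1 gives $\mathrm E_r\,d(\mathcal A_r(x),\mathcal A_r(x'))\le2\delta$ for neighbors $x,x'$.

**Lemma 1.** If $P$ is a mixture of $P_0$ and $P_1$, then $P_1-P_0=\varphi P+\sigma$, where $|\varphi|\le\bar\varepsilon$ and $\sigma$ is a signed measure of total absolute mass $d(P_0,P_1)$.

*Proof.* Clip $p_1-p_0$ at $\pm\bar\varepsilon\min(p_0,p_1)$. The density of $P$ is at least $\min(p_0,p_1)$, so the clipped part has the form $\varphi P$. The absolute value of the remainder is the integrand in $d$. ∎

## 3 Basic Setup

Each user holds a set of exactly $\tau$ items from $[m]$. Two sets are *neighboring* if one arises from the other by replacing one item. The Jaccard similarity is $J=I/(2\tau-I)$, where $I=|x\cap y|$. On $[0,\tau]$, the map $I\mapsto J$ has slope between $1/(2\tau)$ and $2/\tau$.

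Throughout, $0<\varepsilon\le1$, $m\ge4\tau$, and $\tau$ exceeds an absolute constant. All hidden constants are absolute.

**Accuracy Notions.** A scheme is *certified with width $w$* if it outputs an interval in $[0,1]$ such that:

1. For every seed and all $x,y$, the interval contains $J$ with probability at least $0.9$ over the private coins.
2. For all $x,y$, its length is at most $w$ with probability at least $0.9$ over the seed and the private coins.

A scheme is *robust with error $w$* if, for every seed and all $x,y$, its estimate is within $w$ of $J$ with probability at least $0.9$. Such a scheme is certified with width $2w$. An accurate scheme without shared randomness is a robust scheme with a single seed.

The lower bound for certified schemes rests on two lemmas. We will often use that
$$|\operatorname{tr}(\Pi AB^{\mathsf T})|\le\|A\|_F\|B\|_F \tag{1}$$
for every orthogonal projection $\Pi$, where $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm.

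### 3.1 A Maximum Principle for Multilinear Functions

A function is *multilinear* if it is affine in each coordinate.

**Lemma 2.** Let $\gamma>0$, and let $D(\theta,\theta')$ be multilinear on $Q=[0,2p]^M\times[0,2p]^M$. Suppose that $D\le D(z_0)+\gamma p^2M$ on $Q$, where $z_0$ is the center. Then there are a point $z\in Q$ with $D(z)\ge D(z_0)$, a set $S\subseteq[M]$ with $|S|\ge M/2$, and vectors $a_v,b_v$ of squared length $4\gamma$, such that
$$\frac{\partial^2D}{\partial\theta_v\,\partial\theta'_u}(z)=\langle a_v,b_u\rangle\qquad\text{for all }v,u\in S.$$

*Proof.* Let $z$ maximize $D(z)-2\gamma\|z-z_0\|^2$ on $Q$. Comparing with $z_0$ gives $D(z)\ge D(z_0)$ and $\|z-z_0\|^2\le p^2M/2$. Hence at most $M/2$ coordinates of $z$ lie in $\{0,2p\}$. Let $S$ contain the indices $v$ for which both $\theta_v$ and $\theta'_v$ are interior.

On these $2|S|$ coordinates, the second-order condition makes $4\gamma\,\mathrm{Id}-\nabla^2D(z)$ positive semidefinite. By multilinearity, its diagonal entries equal $4\gamma$. It is therefore the Gram matrix of vectors of squared length $4\gamma$. Negating the vectors that belong to $\theta'$ gives the claim. ∎

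### 3.2 Mixed Derivatives of Private Estimators

Let $\mathcal A,\mathcal A'$ be randomized algorithms on subsets of $[M]$, and let $R$ be a function of their outputs with values in $[0,B]$. Let $X$ contain each $v$ with probability $\theta_v$, and let $Y$ contain it with probability $\theta'_v$, all independently. Define the multilinear functions
$$F(\theta,\theta')=\mathrm E\,R(\mathcal A(X),\mathcal A'(Y)),\qquad d_v(\theta)=\mathrm E\,d\big(\mathcal A(X\setminus\{v\}),\mathcal A(X\cup\{v\})\big).$$
Define $d'_v(\theta')$ likewise for $\mathcal A'$.

**Lemma 3.** Fix $(\theta,\theta')$ and a set $S$ of $s$ indices with $d_v,d'_v\le\delta_0$ for all $v\in S$. Let $H=(\partial^2F/\partial\theta_v\partial\theta'_u)_{v,u\in S}$. There is an orthogonal projection $\Pi$ of rank at least $s/2$ with
$$|\operatorname{tr}(\Pi H)|\le B\left(\bar\varepsilon^2\sqrt{2s}+2\bar\varepsilon\delta_0s+\delta_0^2s^{3/2}\right).$$

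*Proof.* Let $P,P'$ be the laws of $\mathcal A(X),\mathcal A'(Y)$. The derivative $\partial P/\partial\theta_v$ is the difference between the laws of $\mathcal A(X\cup\{v\})$ and $\mathcal A(X\setminus\{v\})$, and $P$ is a mixture of these two laws. By Lemma 1 and convexity, the derivative equals $\varphi_vP+\sigma_v$, with $|\varphi_v|\le\bar\varepsilon$ and $\sigma_v$ of absolute mass at most $\delta_0$. Treating $P'$ in the same way,
$$H_{vu}=\iint R\;d(\varphi_vP+\sigma_v)\;d(\psi_uP'+\sigma'_u).$$
Expanding the product splits $H$ into four matrices.

The first is $\Phi R\Psi^{\mathsf T}$. Here $\Phi$ and $\Psi$ have rows $\varphi_v\in L^2(P)$ and $\psi_u\in L^2(P')$, and $R$ acts as an integral operator with $\|R\|_F\le B$. Let $\Pi$ project onto the $\lceil s/2\rceil$ eigenvectors of $\Phi\Phi^{\mathsf T}$ with the smallest eigenvalues. Since $\operatorname{tr}\Phi\Phi^{\mathsf T}\le\bar\varepsilon^2s$, we have $\|\Pi\Phi\|_{\rm op}\le\sqrt2\,\bar\varepsilon$. The first matrix thus contributes at most $\|\Pi\Phi\|_{\rm op}\|R\|_F\|\Psi\|_F\le B\bar\varepsilon^2\sqrt{2s}$.

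The entries of the two mixed matrices are inner products between functions bounded by $\bar\varepsilon$ and functions bounded by $B\delta_0$. By (1), each contributes at most $B\bar\varepsilon\delta_0s$. The last matrix has entries bounded by $B\delta_0^2$, so it contributes at most $\|\Pi\|_F\,B\delta_0^2s\le B\delta_0^2s^{3/2}$. ∎

## 4 Certified LDP Sketches via Generalized Randomized Response

The scheme `CertHash` computes two estimates. Hash collisions can only raise the expectation of the first and only lower that of the second.

**Preprocessing.** Fix a code $\chi\colon[m]\to\{\pm1\}^k$ with $k=\lceil16\ln m\rceil$ and $\langle\chi(u),\chi(v)\rangle\le k/2$ for $u\ne v$. It exists by Hoeffding's inequality and a union bound. The seed is a universal hash function $h\colon[m]\to[K]$.

For each bin $j\in[K]$, the user draws an independent uniform index $i_j\in[k]$. They set $z_j=\chi(u)_{i_j}$, where $u$ is their smallest item in the bin, or $z_j=0$ if they have none. With probability $a=(e^{\varepsilon/2}-1)/(e^{\varepsilon/2}+2)$ they put $\hat z_j=z_j$, and otherwise they draw $\hat z_j$ uniformly from $\{-1,0,1\}$. They publish all pairs $(i_j,\hat z_j)$.

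**Lemma 4.** `CertHash` is $(\varepsilon,0)$-LDP for every seed.

*Proof.* Given the indices $i_j$, a replacement changes at most two values $z_j$. Each change affects the probability of an output by a factor of at most $(1+2a)/(1-a)=e^{\varepsilon/2}$. ∎

**Similarity Estimation.** The values $g_j=\hat z_j/a$ and $o_j=(|\hat z_j|-\tfrac23(1-a))/a$ are unbiased for $z_j$ and $|z_j|$. Both have absolute value $O(1/\varepsilon)$. Marking the second user by primes, compute
$$I^+=2\tau-\sum_j(o_j+o'_j-o_jo'_j),\qquad I^-=\sum_j\big(2k\,[i_j=i'_j]\,g_jg'_j-o_jo'_j\big).$$
Bins are independent, so the variances are $O(K/\varepsilon^4)$ and $O(kK/\varepsilon^4)$. By Chebyshev's inequality, there is a margin $\Delta=O(\sqrt{kK}/\varepsilon^2)$ such that both estimates are within $\Delta$ of their means with probability $0.95$. Clip $[I^--\Delta,I^++\Delta]$ to $[0,\tau]$ and output its image under $I\mapsto J$.

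**Lemma 5.** Fix $h,x,y$, and let $\kappa$ be the number of colliding pairs in $x\cup y$. Then
$$I-5\kappa\le\mathrm EI^-\le I\le\mathrm EI^+\le I+\kappa.$$

*Proof.* We have $\mathrm EI^+=2\tau-|h(x\cup y)|$ and $I=2\tau-|x\cup y|$, which gives the last two inequalities.

A bin contributes $0$ to $\mathrm EI^-$ if either user has no item in it. It contributes $1$ if their smallest items agree, and a value in $[-3,0]$ otherwise. Bins with at most one item of $x\cup y$ are therefore counted exactly. A bin with $\ell\ge2$ items is never overcounted, and is undercounted by at most $\ell+3\le5\binom\ell2$. ∎

**Utility Analysis.**

**Theorem 1.** There is a certified $(\varepsilon,0)$-LDP scheme of width
$$O\left(\min\left\{1,\ \frac{\sqrt m}{\varepsilon^2\tau},\ \Big(\frac{\ln m}{\varepsilon^4\tau}\Big)^{1/3}\right\}\right).$$

*Proof.* By Lemma 5, the interval is valid for every seed. For fixed sets, $\mathrm E\kappa\le2\tau^2/K$. By Markov's inequality, the width is $O(\tau/K+\sqrt{kK}/(\varepsilon^2\tau))$. If $\varepsilon^4\tau\ge k$, the choice $K=\lceil(\varepsilon^4\tau^4/k)^{1/3}\rceil$ gives the third term. The interval $[0,1]$ gives the first.

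For the second term, let $h$ be the identity and use only $I^+$, which is then unbiased. This is plain randomized response, and it is even robust. ∎

**Lower Bound.** We now show that Theorem 1 is optimal up to the factor $(\ln m)^{1/3}$.

**Theorem 2.** Every certified $(\varepsilon,\delta)$-LDP scheme with $\delta\le1/\tau$ has width $\Omega(w^*)$, where
$$w^*=\min\left\{1,\ \frac{\sqrt m}{\varepsilon^2\tau},\ (\varepsilon^4\tau)^{-1/3}\right\}.$$
In particular, every such robust scheme, and every such scheme without shared randomness, has error $\Omega(w^*)$.

The expected intersection size of two random sets has the identity as its matrix of mixed derivatives. Lemma 2 will find a point at which the expected estimate has nearly the same matrix. Lemma 3 shows that privacy forbids this.

*Proof.* Let $\beta=10^{-3}$, and let $c>0$ be a sufficiently small constant. Put
$$L=c\tau w^*,\qquad M=\left\lfloor\min\left\{\frac m2,\frac{\beta^2\tau^2}{4L}\right\}\right\rfloor,\qquad p=\sqrt{L/M}.$$
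Since $c\sqrt\tau\le L\le c\tau$, we have $L\ge1/\beta$, $M\ge\tau$, $p\le1/2$ and $2pM\le\beta\tau$. Suppose that the width $w$ satisfies $2\tau w\le\beta L$.

*Amplification.* Repeat the scheme a constant number of times with independent seeds. Take the median of the upper endpoints and convert it to an intersection size $U$. Then:

* For every combined seed and all sets, $U\ge I$ with probability at least $1-\beta$.
* For all sets, $U\le I+\beta L$ with probability at least $1-\beta$ over the seed and the coins.

By basic composition [7], the privacy parameters grow by a constant factor that does not depend on $c$. From now on $d$, $\bar\varepsilon$ and $\delta$ refer to the repeated scheme. Thus $\bar\varepsilon=O(\varepsilon)$, and we may take $\delta=\Theta(1/\tau)$.

*Random inputs.* Give the two users disjoint lists of $\tau$ dummy items outside $[M]$. A user turns a subset of $[M]$ into a valid input by filling it up with their first dummies, or by keeping its $\tau$ smallest items. Adding an item to the subset changes the input by at most one replacement.

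For each seed $r$, define $F_r,d_v,d'_v$ as in Section 3.2, with $R=\min(U,5L)$. We work on the cube $Q$ of Lemma 2.

On $Q$, the variable $N=|X\cap Y|$ has mean $\mu=\langle\theta,\theta'\rangle\le4L$ and variance at most $4L$. Since $(N-5L)_+\le(N-\mu)^2/(4L)$, we get $\mathrm E\min(N,5L)\ge\mu-1$. Each of $|X|,|Y|$ exceeds $\tau$ with probability at most $\beta$. Together with a failure of $U$, these events have probability at most $3\beta$ and account for at most $15\beta L$ in expectation. Hence
$$F_r\ge\langle\theta,\theta'\rangle-16\beta L\ \text{ on }Q\text{ for every }r,\qquad \mathrm E_rF_r(z_0)\le L+16\beta L. \tag{2}$$

*Choosing the point.* Define
$$G_r=\frac1M\sum_v\big(d_v(\theta)+d'_v(\theta')\big),\qquad D_r=\langle\theta,\theta'\rangle-F_r-\frac{\beta L}{\delta}G_r .$$
The last term steers us away from inputs on which the seed $r$ fails to give privacy.

At $z_0$, the inputs are independent of the seed, so $\mathrm E_rG_r(z_0)\le4\delta$. By (2), we can fix a seed with $D_r(z_0)\ge-20\beta L$. Also by (2),
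$$D_r\le16\beta L-(\beta L/\delta)G_r\le16\beta L\quad\text{on }Q.$$
Lemma 2 with $\gamma=36\beta$ gives a point $z$ and a set $S$. From $D_r(z)\ge D_r(z_0)$ we get $G_r(z)\le36\delta$. Delete from $S$ the at most $M/4$ indices with $d_v+d'_v>144\delta$ at $z$. This leaves $s\ge M/4$ indices.

*The contradiction.* Let $H$ and $\Pi$ be given by Lemma 3 at $z$, with $B=5L$ and $\delta_0=144\delta$. The function $G_r$ has no mixed derivatives between $\theta$ and $\theta'$, so the mixed block of $D_r$ is $\mathrm{Id}-H$. Lemma 2 and (1) give
$$\operatorname{tr}(\Pi H)\ge\operatorname{tr}\Pi-144\beta s\ge s/3 .$$
Comparing with Lemma 3 and dividing by $s$,
$$\frac13\le O\left(\frac{\varepsilon^2L}{\sqrt M}+\frac L\tau+\frac{L\sqrt M}{\tau^2}\right).$$
The first term is $O(\varepsilon^2L/\sqrt m+\varepsilon^2L^{3/2}/\tau)=O(c)$, by the definition of $w^*$. The second is at most $c$. The third is at most $\sqrt L/\tau\le\sqrt c$. For small $c$ this is a contradiction, so $w>\beta cw^*/2$. ∎

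For $m\le(\varepsilon\tau)^{4/3}$, Theorem 2 shows that plain randomized response is optimal up to a constant among certified and robust schemes. For $m=4\tau$, the optimal error on the intersection size without shared randomness is $\Theta(\min\{\tau,\sqrt\tau/\varepsilon^2\})$.

## 5 Robust LDP Sketches via the Gaussian Mechanism

A scheme is *linear* if its sketch is $(h,\,N+\sum_{v\in x}h(v))$. Here $h$ maps items to an abelian group, and $N$ is noise. The joint law of $(h,N)$ may depend on the seed but not on $x$. In particular, each user may draw their own $h$. The estimator is arbitrary. The sketches of [10, 15, 16] are linear.

Our upper bound is the mechanism of Kenthapadi et al. [10] with a fixed matrix that has many more rows.

**Preprocessing.** For $0<\eta<1$, there is a matrix $W\in\{\pm K^{-1/2}\}^{K\times m}$ with $K=O(\eta^{-2}\tau\ln m)$ that preserves the squared norm of every $2\tau$-sparse vector up to a factor $1\pm\eta$ [8, Theorem 9.2]. A user publishes $\hat x=Wx+\mathcal N(0,\sigma^2\mathrm{Id})$. The $\ell_2$-sensitivity is at most $2$, so $\sigma=O(\sqrt{\ln(2/\delta)}/\varepsilon)$ gives $(\varepsilon,\delta)$-LDP [7, Theorem A.1].

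**Similarity Estimation.** Compute $\hat I=\tau+K\sigma^2-\frac12\|\hat x-\hat y\|^2$, clip it to $[0,\tau]$, and convert it to a similarity.

**Utility Analysis.**

**Theorem 3.** For $0<\delta<1$, there is a robust linear $(\varepsilon,\delta)$-LDP scheme with error $O\big(\sqrt{\ln(2/\delta)}\,(\ln m/(\varepsilon^4\tau))^{1/4}\big)$.

*Proof.* Since $\|x-y\|^2=2\tau-2I$, the bias of $\hat I$ is at most $\eta\tau$. Its variance is $O(\sigma^2\tau+\sigma^4K)$. With $\eta=\sigma(\ln m/\tau)^{1/4}$, the standard deviation is $O(\eta\tau)$, and Chebyshev's inequality applies. If this $\eta$ is at least $1$, the claim is trivial. ∎

**Lower Bound.**

**Theorem 4.** Let $m\ge\tau^5$ and $\delta\le\tau^{-2}$. Every robust linear $(\varepsilon,\delta)$-LDP scheme has error $\Omega(\min\{1,(\varepsilon^4\tau\ln\tau)^{-1/4}\})$.

The proof inserts items of $y$ into $x$ and masks each insertion by changing the frequencies of the other items of $x$.

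*Proof.* Put $M=\lfloor\tau^5/4\rfloor$, $\Lambda=\ln M$, $p=\tau/(20M)$, and
$$\rho=c\min\{1,(\varepsilon^4\tau\ln\tau)^{-1/4}\},\qquad T=\lceil C\varepsilon^4\rho^2\tau^2\rceil .$$
Here $C$ is a large constant, and $c\le1/20$ is then chosen small enough that
$$\rho^2T\Lambda\le\tau/400. \tag{3}$$
Suppose that the error is below $\rho/8$. Say that the estimator *accepts* if its output exceeds $\rho/8$.

*Directions that the sketch barely sees.* Let $P_v$ be the law of $(h,N+h(v))$, and fix an item $v_0$. Subtracting the common items from the sketches of two neighboring sets shows that $\mathrm E_r\,d(P_{v_0},P_v)\le2\delta$. We can therefore fix a seed for which at least half of the items satisfy $d(P_{v_0},P_v)\le4\delta$. Identify $M$ of them with $[M]$. By Lemma 1,
$$P_v=(1+\varphi_v)P_{v_0}+\sigma_v,\qquad|\varphi_v|\le\bar\varepsilon, \tag{4}$$
where $\sigma_v$ has absolute mass at most $4\delta$.

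Let $\Phi$ have rows $\varphi_v-\frac1M\sum_u\varphi_u\in L^2(P_{v_0})$. Set
$$\Gamma=\Phi\Phi^{\mathsf T},\quad\lambda=4\bar\varepsilon^2M/T,\quad Z=\Gamma(\Gamma+\lambda\,\mathrm{Id})^{-1},\quad\Xi=\mathrm{Id}-Z-\mathbf 1\mathbf 1^{\mathsf T}/M.$$
The matrix $Z$ is symmetric and $Z\mathbf 1=0$. From $Z^2\preceq\Gamma/\lambda$ and $\Gamma_{uu}\le4\bar\varepsilon^2$, we get $\|Ze_u\|^2\le T/M$. Since $\lambda\sqrt t/(t+\lambda)\le\sqrt\lambda/2$ for $t\ge0$, we also get $\|(\mathrm{Id}-Z)\Phi\|_{\rm op}\le\bar\varepsilon\sqrt{M/T}$.

Now $\Xi=(\mathrm{Id}-Z)(\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/M)$, and the rows of $Z$ have $\ell_1$-norm at most $\sqrt T$. So every vector $f(v)=\int g\,dP_v$ with $0\le g\le1$ satisfies
$$\|\Xi f\|_2\le(\bar\varepsilon/\sqrt T+4\delta)\sqrt M,\qquad\|\Xi f\|_\infty\le3\sqrt T. \tag{5}$$

*The inputs.* We sketch multisets over $[M]$ by linearity. Multisets with fewer than $\tau$ items are first filled up from a fixed list of dummies outside $[M]$. Let $\mathrm{Poi}(\theta)$ be the multiset with independent Poisson multiplicities of means $\theta_v$.

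Put $w_u=\rho Ze_u$. Call an entry of $w_u$ *heavy* if its absolute value exceeds $p/\Lambda$, and *light* otherwise. Let $\bar w_u$ hold the absolute values of the heavy entries, with zeros elsewhere.

For $t=1,\dots,\tau$, independently draw uniform items $u_t,u'_t\in[M]$ and an exponential time $E_t$ of rate $\rho$. Let $s_t=\min(E_t,1)$, and define
$$\theta=7p\mathbf 1+\sum_t\Big(\bar w_{u_t}+\bar w_{u'_t}-s_t\big(w_{u_t}+\tfrac\rho M\mathbf 1\big)\Big),$$
$$x=\{u_t:E_t<1\}+\mathrm{Poi}(\theta_+),\qquad y_t=\{u_1,\dots,u_t,u'_{t+1},\dots,u'_\tau\}.$$

*The means are positive.* Fix $v$, and let $a_t=\Lambda w_{u_t}(v)/p$. Then $\mathrm Ea_t=0$, and $\mathrm Ea_t^2\le\Lambda^2\rho^2T/(pM)^2\le\Lambda/\tau$ by (3). For all $a$ and all $s\in[0,1]$, we have $\exp(sa\,[\,|a|\le1\,])\le1+sa+a^2$. By Markov's inequality, the light entries contribute more than $4p$ to $\sum_ts_tw_{u_t}(v)$ with probability at most $e^{\Lambda-4\Lambda}=M^{-3}$.

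The heavy entries are offset by $\bar w_{u_t}$, and $\rho\tau/M\le p$. Hence, except with probability $M^{-2}$, all coordinates of $\theta$ are at least $2p$. The same holds if one given summand is omitted.

*The endpoints are distinguishable.* We have $\|\bar w_u\|_1\le\Lambda\|w_u\|^2/p\le1/20$, so $\sum_v\theta_v\le0.45\tau$. The triangle inequality gives $\|\theta\|_2=O(\tau^{3/2}/\sqrt M)=O(1/\tau)$. The Poisson part repeats an item, or hits one of the $u_t,u'_t$, with probability at most $\|\theta\|_2^2+\sqrt{2\tau}\|\theta\|_2=o(1)$.

With probability $1-o(1)$, the $2\tau$ drawn items are distinct, $|x|\le\tau$, and at least $\rho\tau/2$ of the times $E_t$ are below $1$. After padding, the inputs are then valid sets with $J(x,y_0)=0$ and $J(x,y_\tau)\ge\rho/4$. So the acceptance probabilities $q_t$ on $(x,y_t)$ satisfy
$$q_\tau-q_0\ge0.8-o(1). \tag{6}$$

*Each step is small.* Fix $t$ and write $u=u_t$, $u'=u'_t$. Condition on the items and times with other indices. Let $\theta^\circ$ be $\theta$ without summand $t$, let $x^\circ=\{u_j:j\ne t,\ E_j<1\}$, and let $y^\circ$ be $y_t$ without $u$. At a cost of $M^{-2}$, assume $\theta^\circ\ge2p$. For $s\in[0,1]$, the vector
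$$\theta(s)=\theta^\circ+\bar w_u+\bar w_{u'}-s\big(w_u+\tfrac\rho M\mathbf 1\big)$$
is nonnegative. Put $x_s=x^\circ+\mathrm{Poi}(\theta(s))$.

Given $u,u'$, let $y$ be either $y^\circ+u$ or $y^\circ+u'$. Let $g_y(s)$ and $f_{y,s}(v)$ be the acceptance probabilities on $(x_s,y)$ and $(x_s+v,y)$. Differentiating in the Poisson means gives
$$g_y'(s)=-\sum_v\big(w_u(v)+\tfrac\rho M\big)\big(f_{y,s}(v)-g_y(s)\big).$$
The weights in this sum add up to $\rho$. Averaged over $E_t$, the acceptance probability on $(x,y)$ is therefore
$$e^{-\rho}g_y(1)+\int_0^1\rho e^{-\rho s}f_{y,s}(u)\,ds=g_y(0)+\int_0^1\rho e^{-\rho s}(\Xi f_{y,s})(u)\,ds. \tag{7}$$
Since $\theta(0)$ is symmetric in $u,u'$, the term $g_y(0)$ has the same mean for both choices of $y$.

For a multiset $X$ and a fixed second sketch $b$, let $f^{X,b}(v)$ be the acceptance probability when the first input is $X+v$. The sketch of $X+v$ is obtained from a sample of $P_v$ by a map that does not depend on $v$. So $f^{X,b}$ satisfies (5).

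Applying (4) to the second user, the two values of $(\Xi f_{y,s})(u)$ differ by at most
$$2\bar\varepsilon\,\mathrm E_{x_s,b}\big|(\Xi f^{x_s,b})(u)\big|+24\delta\sqrt T, \tag{8}$$
where $b$ is a sketch of $y^\circ+v_0$. The law of $b$ does not depend on $u,u'$.

It remains to remove the dependence of $x_s$ on $u$. We have $\|\theta(s)-\theta^\circ\|_2\le4\rho\sqrt{T/M}$. The likelihood ratio of $\mathrm{Poi}(\theta(s))$ to $\mathrm{Poi}(\theta^\circ)$ thus has second moment
$$\exp\Big(\sum_v(\theta_v(s)-\theta^\circ_v)^2/\theta^\circ_v\Big)\le\exp(160\rho^2T/\tau)\le4.$$
Under $\mathrm{Poi}(\theta^\circ)$, the first input is independent of the uniform item $u$. By Cauchy–Schwarz and (5), the expectation in (8), averaged over $u,u'$, is at most $2(\bar\varepsilon/\sqrt T+4\delta)$.

Inserting this into (7) and summing over $t$,
$$q_\tau-q_0\le\frac\tau{M^2}+O\left(\frac{\varepsilon^2\rho\tau}{\sqrt T}+\delta\rho\tau\sqrt T\right)=O(C^{-1/2})+o(1),$$
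because $\rho\tau\sqrt T\le\tau^{3/2}$. For large $C$, this contradicts (6). ∎

**Comparing Certified and Robust Sketches.** Theorems 1 and 4 show that an interval that may widen under attack can be polynomially more accurate than any robust linear sketch. We do not know whether a nonlinear robust sketch can beat the exponent $1/4$. The proof of Theorem 4 uses one matrix $Z$ for all inputs, whereas the directions seen by a nonlinear sketch may change with the input. Both lower bounds prove that bad inputs exist, and make no claim about the time needed to find them.

## 6 Related Work

The setting comes from [5]. Li and Li [11] extended it to one permutation hashing, whose bin structure `CertHash` uses. The estimate $I^+$ is essentially the flipped Bloom filter of Alaggan, Gambs and Kermarrec [3]. Comparing independently sampled positions of codewords, as $I^-$ does, goes back to private-coin equality protocols [4]. Private linear sketches were analyzed for inputs fixed in advance in [10, 15, 16].

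McGregor et al. [12] proved that two-party private protocols for the inner product of $n$-bit strings have error $\tilde\Omega(\sqrt n)$, even with interaction and shared randomness. Haitner et al. [9] sharpened this bound and studied its computational analogue. Since shared hash functions attain it, arguments that allow shared randomness cannot give larger exponents. To our knowledge, Theorems 2 and 4 are the first lower bounds polynomially above $\sqrt\tau$ for set intersection from private sketches, at a constant privacy budget and over a polynomial universe.

The closest earlier technique is that of Acharya, Canonne and Tyagi [1]. They separated public from private coins in locally private distribution testing, where many users hold one sample each. We borrow their idea of bounding the trace of an information matrix and using its least informative directions. In our setting, one message depends on a whole set, so this matrix changes with the input. Lemma 2 handles this by reducing the argument to a single point.

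Newman and Szegedy [14] showed that shared randomness shortens simultaneous messages. Mironov, Naor and Segev [13] studied sketching when an adversary knows all shared information. More recent adaptive attacks target cardinality sketches [2] and linear $\ell_2$ sketches [6]. These results exploit a limit on the size of the sketch, whereas ours use only its privacy.
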